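# Bandwidth Matrices and the Limits of the Product Fourier Kernel in Supersmooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution in $\mathbb R^d$, $d\ge2$, under integrated squared error, when the mixing density and the known noise are supersmooth of the same order $\alpha$. For kernels built from a fixed number $m$ of one-dimensional kernels and a $d\times m$ bandwidth matrix, we find the best exponent in the rate of convergence. It solves a polytope approximation problem, and Fourier kernels attain it. For the classes of Ho and Walker with $\alpha\le2$, their exponent is optimal for diagonal matrices, while a square matrix replaces the dimension in it by a power of a Banach–Mazur distance.

For these classes we then let $m$ grow with the sample size $n$, assuming that no factor amplifies a frequency by more than $n^{\log n}$. If $1<\alpha\le2$, order $(\log n/\log\log n)^{(d-1)/2}$ factors are necessary and sufficient to attain the best kernel exponent with only a logarithmic loss. If $\alpha<1$ and $(\log n)^{q-1}\ll m\ll(\log n)^q$ for an integer $1\le q<d$, the effective dimension is $(d/q)^{1-\alpha}$, exactly when $q$ divides $d$ and within a factor $33/32$ otherwise.

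## 1 Introduction

Multivariate kernel estimators are usually assembled from one-dimensional kernels and a bandwidth matrix. How general the matrix ought to be is an old question; see Wand and Jones (1993) and Chacón and Duong (2018). In the classical theory, a full matrix improves the constant in the risk and leaves the rate unchanged. Ho and Walker (2020) argue from the Fourier integral theorem that the Fourier kernel $\sin(Rx)/(\pi x)$ needs no such matrix, and they use a plain product over the coordinates.

One of their applications is deconvolution. The data $X_1,\dots,X_n$ are i.i.d. with density $f*g$, where $f$ is known and $g$ is to be estimated. Suppose that the characteristic functions $\varphi_g$ and $\varphi_f$ decay like $\exp(-C_1\sum_j|s_j|^\alpha)$ and $\exp(-C_2\sum_j|s_j|^\alpha)$. From their Theorem 5 they obtain, up to logarithms, the rate
$$n^{-C_1/(C_1+C_2D)}\tag{1}$$
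with $D=d$. We call $D$ the *effective dimension*.

The univariate rate appears in Lacour (2006); see also Butucea and Tsybakov (2008) for unequal orders and Kim and Sen (2026) for likelihood methods. Comte and Lacour (2013) study multivariate product kernels with one bandwidth per coordinate. A kernel with no product structure reaches $D=1$ by cutting off frequencies at a level set of $\sum_j|s_j|^\alpha$. We ask how much of the gap between $d$ and $1$ can be closed with one-dimensional kernels and a bandwidth matrix. We know of no earlier lower bound for this question.

Let $\varphi_n$ be the empirical characteristic function. A *filter* $M$ defines the estimator with Fourier transform $M\varphi_n/\varphi_f$. Its integrated squared error is
$$\mathrm{ISE}(M)=(2\pi)^{-d}\int|M\varphi_n/\varphi_f-\varphi_g|^2\,ds,$$
and $\mathrm{MISE}(M)$ is the expectation of this quantity. We consider the filters
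$$M(s)=\prod_{j=1}^mK_j(h_j^\top s),\tag{2}$$
where the $K_j:\mathbb R\to\mathbb C$ are arbitrary Borel functions and $H=(h_1,\dots,h_m)$ is the bandwidth matrix. For $m=d$, this is a product kernel after a linear change of variables. In general, it smooths along $m$ lines in succession. Scales can be absorbed into the $K_j$, so we take the $h_j$ to be unit vectors. Fourier kernels correspond to $K_j=\mathbf 1_{[-R_j,R_j]}$.

An accurate filter must be close to $1$ on a level set of $|\varphi_g|$ and close to $0$ outside a level set of $|\varphi_f|$. With Fourier kernels, $M$ is the indicator of a polytope placed between these sets. With general kernels, one factor can undo the effect of another. The main task is to find out when such cancellation helps.

**Contribution.** For fixed $m$, cancellation does not improve the exponent (Theorem 1). In (1), with $\alpha\le2$, the best effective dimension is $d$ for diagonal matrices and is of order $d^{\max\{\alpha,2-\alpha\}/2}$ for square matrices. For growing $m$ we assume $|K_j|\le n^{\log n}$. When $1<\alpha\le2$, cancellation does not reduce the order of the number of factors required (Theorem 2). When $\alpha<1$, it beats every product of Fourier filters once $m\gg\log n$, and the effective dimension then depends on the power of $\log n$ that $m$ reaches (Theorem 3). The lower bounds in these theorems hold at a single density, even when the kernels and the matrix are chosen with knowledge of both the data and the truth.

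The proofs view $\log|M|$ as a sum of ridge functions, that is, functions of the form $\phi(h^\top s)$. Several ingredients are classical. Annihilating ridge functions by differences and differential operators is standard; see Diaconis and Shahshahani (1984). Their relation to polynomials on the ball is due to Logan and Shepp (1975), Petrushev (1998) and Maiorov (1999). The continuation arguments borrow from the theory of supports of solutions of differential equations (Malgrange, 1956; Hörmander, 1983). Here these ideas have to work for convergence in measure, for one-sided bounds, and for equations of growing order.

**Organization.** Section 2 treats a fixed number of directions and Section 3 a growing number. Section 4 gives examples. The theorems are proved in Section 5, and Section 6 discusses what remains open. The corollary is proved in Appendix A.

**Notation.** We write $L=\log n$ and $\|s\|_\alpha^\alpha=\sum_j|s_j|^\alpha$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $x_n\ll y_n$ means $x_n/y_n\to0$. The dimension $d\ge2$ is fixed and $n$ is large. Positive constants $c,C$ do not depend on $n$ or $m$ and may change between occurrences.

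## 2 Deconvolution with a bandwidth matrix

Let $a,b$ be continuous even functions on $\mathbb R^d$ that are positive away from the origin and homogeneous of degree $\alpha>0$. Fix $C_0\ge1$, and let $\mathcal G$ be the class of densities with $|\varphi_g|\le C_0e^{-a}$. The following assumption is in force throughout.

**Assumption 1.** The noise satisfies $C_0^{-1}e^{-b}\le|\varphi_f|\le C_0e^{-b}$, and $g_*\in\mathcal G$ is a density with $|\varphi_{g_*}|\ge C_0^{-1}e^{-a}$.

This covers all pairs of nondegenerate symmetric $\alpha$-stable laws. The *coordinate model* is the case
$$a(s)=C_1\|s\|_\alpha^\alpha,\qquad b(s)=C_2\|s\|_\alpha^\alpha,\qquad0<\alpha\le2,$$
which corresponds to the classes of Ho and Walker. There, $f$ and $g_*$ can be products of univariate stable densities.

### 2.1 Risk analysis with unrestricted kernels

Put $A=\{a\le1\}$, $\kappa_*=\max_Ab$ and $\rho_*=1/(1+\kappa_*)$. In the coordinate model, $\rho_*=C_1/(C_1+C_2)$.

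**Proposition 1.** (a) Let $\Pi\supset A$ be a closed set on which $b\le\kappa$, and let $\rho=1/(1+\kappa)$. The indicator $M$ of $(\rho L/2)^{1/\alpha}\Pi$ satisfies $\sup_{\mathcal G}\mathrm{MISE}(M)\le CL^{d/\alpha}n^{-\rho}$, with $C$ independent of $\Pi$.

(b) At $g=g_*$, every non-random filter has $\mathrm{MISE}(M)\ge n^{-\rho_*-o(1)}$.

*Proof.* Here and in all later proofs we use the rescaled frequency $t=(L/2)^{-1/\alpha}s$, and regard filters and characteristic functions as functions of $t$. This preserves the form (2). Up to constant factors, $|\varphi_{g_*}|^2$ is $n^{-a(t)}$ and $|\varphi_f|^2$ is $n^{-b(t)}$. For non-random $M$,
$$\mathbb E|M\varphi_n/\varphi_f-\varphi_g|^2=|1-M|^2|\varphi_g|^2+|M|^2\,\frac{1-|\varphi_g\varphi_f|^2}{n|\varphi_f|^2}.\tag{3}$$
Hence
$$\sup_{\mathcal G}\mathrm{MISE}(M)\le CL^{d/\alpha}\int\big(|1-M|^2n^{-a}+|M|^2n^{b-1}\big)\,dt.\tag{4}$$
We have $\int_{a>\rho}n^{-a}\le n^{-\rho}\int e^{1-a}$, and $b\le\rho\kappa=1-\rho$ on $\rho^{1/\alpha}\Pi$. This proves (a). For (b), take a point with $a=\rho_*$ and $b=1-\rho_*$. Near it, (3) is at least $c\min\{n^{-a},n^{b-1}\}$. Integrate over an arbitrarily small fixed neighborhood. ∎

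Thus $\rho_*$ is the best exponent of non-random kernels. We compare restricted families with it as follows.

**Definition 1.** A family of filters, possibly depending on $n$, *attains* $\rho$ if it contains non-random $M_n$ with $\sup_{\mathcal G}\mathrm{MISE}(M_n)\le n^{-\rho+o(1)}$. A number $\rho_0<\rho_*$ is a *barrier* for the family if, for $g=g_*$ and each $\rho>\rho_0$, there are events of probability tending to one on which $\mathrm{ISE}(M)>n^{-\rho}$ for all $M$ in the family simultaneously.

A barrier therefore applies to every data-driven choice of kernels and bandwidths.

### 2.2 Risk analysis with a fixed number of directions

For a matrix $H$ with unit columns, define
$$\Pi_H=\Big\{s:\ |h_j^\top s|\le\max_{t\in A}h_j^\top t\ \text{ for all }j\Big\},\qquad\kappa(H)=\sup_{\Pi_H}b\in[\kappa_*,\infty].$$
An interior point of $\Pi_H$ belongs to $\Pi_{H'}$ for all $H'$ near $H$. Hence $\kappa(\cdot)$ is lower semicontinuous and has a minimum on any closed set of such matrices.

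**Theorem 1.** Fix $m$ and a closed set $\mathcal H$ of $d\times m$ matrices with unit columns, with $\kappa=\min_{\mathcal H}\kappa(H)<\infty$. The filters (2) with $H\in\mathcal H$ attain $1/(1+\kappa)$, and Fourier kernels suffice for this. If $\kappa>\kappa_*$, then $1/(1+\kappa)$ is a barrier for all these filters.

Section 5.2 contains the proof. No condition is placed on the $K_j$. If $\kappa=\kappa_*$, the exponent is optimal among non-random filters by Proposition 1.

**Corollary 1.** In the coordinate model, the best effective dimension $D$ is as follows.

(a) For diagonal matrices, $D=d$.

(b) For square matrices, $D=\lambda^\alpha$, where $\lambda$ is the Banach–Mazur distance from the $\ell_\alpha$ unit ball $B_\alpha$ to the cube. That is, $\lambda$ is the least number such that $B_\alpha\subset\Pi\subset\lambda B_\alpha$ for some centered parallelepiped $\Pi$. We have $D=d$ for $\alpha=2$, and in general
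$$\tfrac13\,d^{\max\{\alpha,2-\alpha\}/2}\le D\le2\,d^{\max\{\alpha,2-\alpha\}/2}.$$

(c) For $\alpha\le1$ and fixed $m\ge2^{d-1}$, $D=d^{1-\alpha}$. For $\alpha=1$, $D=1$ only if $m\ge2^{d-1}$.

Moreover, suppose that $g_*$ and $f$ are Gaussian with positive definite covariances $\Sigma_g$ and $\Sigma_f$. Then the value of $\kappa$ for square matrices lies between $(2/\pi)\operatorname{tr}(\Sigma_g^{-1}\Sigma_f)$ and $\operatorname{tr}(\Sigma_g^{-1}\Sigma_f)$.

Part (a) says that no product kernel in the given coordinates improves the exponent of Ho and Walker. Part (b) says that, for every $\alpha<2$ and all large $d$, a bandwidth matrix gains a power of $n$. This happens even when the signal and the noise both have independent coordinates.

## 3 A growing number of directions

In this section we work in the coordinate model, and $m$ may depend on $n$. We call a filter (2) *moderate* if $\sup|K_j|\le e^{L^2}$ for every $j$. The directions are unrestricted.

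### 3.1 Convex level sets

**Theorem 2.** Let $1<\alpha\le2$. There are $c,C>0$ such that the following holds for $d\le m\le c(L/\log L)^{(d-1)/2}$.

(a) Some filter with $m$ Fourier factors satisfies $\sup_{\mathcal G}\mathrm{MISE}(M)\le n^{-\rho_*+Cm^{-2/(d-1)}}$.

(b) For $g=g_*$, on events of probability tending to one, all moderate filters with $m$ factors satisfy $\mathrm{ISE}(M)>n^{-\rho_*+cm^{-2/(d-1)}}$.

The proof is given in Section 5.3. It follows that moderate filters achieve the rate $n^{-\rho_*}L^{O(1)}$ if and only if $m$ is at least of order $(L/\log L)^{(d-1)/2}$.

### 3.2 Nonconvex level sets

For $1\le q\le d$, write $d=d_1+\dots+d_q$ with positive integers that differ by at most one. Put
$$D_q=(d/q)^{1-\alpha},\qquad\overline D_q=d\Big/\sum_{i=1}^qd_i^\alpha.$$

**Theorem 3.** Let $0<\alpha<1$, and consider the moderate filters with $m$ factors.

(a) If $1\le q\le d$ and $m\gg L^{q-1}$, they attain $C_1/(C_1+C_2\overline D_q)$.

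(b) If $1\le q<d$ and $m\ll L^q$, then $C_1/(C_1+C_2D_q)$ is a barrier.

(c) We have $D_q\le\overline D_q\le\frac{33}{32}D_q$, and $\overline D_q=D_q$ when $q$ divides $d$.

We prove this in Section 5.4 and note two consequences here. First, the exponent $\rho_*$ is attained when $m\gg L^{d-1}$ and is out of reach when $m\ll L^{d-1}$.

Second, the Fourier kernel ceases to be optimal when $m\gg L$. A product of any number of Fourier filters is the indicator of a convex set. If such indicators tend to $1$ in measure on $\{a<\rho\}$, they do so on its convex hull. Lemma 1 below therefore confines them to $D\ge d^{1-\alpha}$, whereas $\overline D_2<d^{1-\alpha}$.

## 4 Illustrations

In these examples $f=g_*$, so $\rho_*=1/2$.

**Example 1.** Let $f$ be bivariate normal with unit variances and correlation $r$. Then $\kappa(I)=2/(1-|r|)$, so the best exponent with a diagonal matrix is $(1-|r|)/(3-|r|)$. A square matrix gives $1/3$, by a linear change of variables and Corollary 1(b). At $r=0.9$, the two rates are $n^{-1/21}$ and $n^{-1/3}$.

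**Example 2.** Let $f$ be the product of two Cauchy densities. Diagonal matrices give the exponent $1/3$. Rotating the product Fourier kernel by $45$ degrees gives $1/2$.

**Example 3.** Let $f$ be the product of four identical symmetric stable densities of index $1/2$. Diagonal matrices give the exponent $1/5$. For moderate filters, the best exponents are as follows.

| Number of factors | Best exponent |
|---|---|
| $8\le m\ll L$ | $1/3$ |
| $L\ll m\ll L^2$ | $\sqrt2-1$ |
| $L^2\ll m\ll L^3$ | between $0.460$ and $0.465$ |
| $m\gg L^3$ | $1/2$ |

## 5 Proofs

We use the rescaled frequency $t$, and fix a ball $\mathcal B$ containing $\{a\le2\}\cup\{b\le2\}$. In all lower bounds, $g=g_*$. Since $b\le\kappa_*a$, for $\rho\le\rho_*$ we have
$$b(t)>1-\rho\quad\Longrightarrow\quad a(t)>\rho.\tag{5}$$

### 5.1 Preliminary lemmas

**Lemma 1.** There are a constant $C'$ and events $\mathcal A_n$, with $\mathbb P(\mathcal A_n)\to1$, on which the following holds. Suppose that $M$ is any filter, $0<\rho\le\rho_*$, $\mathrm{ISE}(M)\le n^{-\rho}$, and $C'(\log L)/L\le\epsilon\le1$. Then, on $\mathcal B$ outside a set $E$ with $|E|\le n^{-\epsilon/9}$,
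$$|M-1|\le n^{-\epsilon/9}\ \text{ where }a\le\rho-\epsilon,\qquad|M|^2\le n^{1-\rho-b+2\epsilon}\ \text{ where }a\ge\rho-\epsilon.$$

*Proof.* Put $\varphi=\varphi_g\varphi_f$, $Z=\sqrt n(\varphi_n-\varphi)$ and $Y=\max\{\sqrt n|\varphi_n|,n^{-1/2}\}$. Then $\mathbb E|Z|^2\le1$.

If the original frequency $s$ has norm above a suitable constant, the variance of $\cos(s^\top X_1)$ is at least $1/4$. The Berry–Esseen theorem then gives $\mathbb P(\sqrt n|\varphi_n|\le x)\le C(x+n^{-1/2})$. For the remaining $s$, we have $|\varphi|\ge c$, and Chebyshev's inequality gives $\mathbb P(\sqrt n|\varphi_n|\le1)\le C/n$. In both cases $\mathbb P(Y\le x)\le Cx$ for $0<x\le1$, so $\mathbb EY^{-1/2}\le C$. By Markov's inequality, the events
$$\mathcal A_n=\Big\{\int_{\mathcal B}\big(|Z|^2+Y^{-1/2}\big)\,dt\le L\Big\}$$
have probability tending to one.

Let $W=M\varphi_n/\varphi_f-\varphi_g$, so that $\int|W|^2dt\le n^{-\rho}$ for large $n$. Let $E$ be the subset of $\mathcal B$ on which $|W|^2>n^{-\rho+\epsilon/2}$, or $|Z|^2>n^{\epsilon/2}$, or $Y<n^{-\epsilon/4}$. On $\mathcal A_n$ we have $|E|\le3Ln^{-\epsilon/8}\le n^{-\epsilon/9}$ if $C'$ is large.

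Consider a point of $\mathcal B\setminus E$. If $a\le\rho-\epsilon$, then $a+b\le(1+\kappa_*)a\le1-\epsilon$. Hence $|\varphi_n/\varphi-1|$ and $|W/\varphi_g|$ are at most $Cn^{-\epsilon/4}$. The first bound follows from $M=(1+W/\varphi_g)\varphi/\varphi_n$.

If $a\ge\rho-\epsilon$, then $|W+\varphi_g|^2\le Cn^{-\rho+\epsilon}$ and $|\varphi_n|^2\ge n^{-1-\epsilon/2}$. The second bound follows from $M=(W+\varphi_g)\varphi_f/\varphi_n$. ∎

**Lemma 2.** In Lemma 1, suppose also that $M$ is moderate with $m\le L^d$, and enlarge $C'$. There is a sum $u(t)=\sum_j\phi_j(h_j^\top t)$ of bounded real ridge functions, not depending on $\epsilon$, such that $|u|\le L^{2d+2}$ and
$$\int_{\{a\le\rho-\epsilon\}}|u|\le n^{-\epsilon/10},\tag{6}$$
$$u\ge\tfrac L2(b-1+\rho-2\epsilon)-\mathcal E\quad\text{on }\mathcal B\cap\{a\ge\rho-\epsilon\},\tag{7}$$
where $\mathcal E\ge0$ and $\int\mathcal E\le n^{-\epsilon/10}$.

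*Proof.* Take $\phi_j=\min\{-\log|K_j|,mL^2\}$, which is at least $-L^2$. Then $|u|\le m^2L^2$. At a point where some term is truncated, $-\log|M|\ge u\ge L^2$. Thus $\min\{u,L^2\}=\min\{-\log|M|,L^2\}$ everywhere. Apply Lemma 1 outside $E$ and the bound on $|u|$ on $E$. The resulting powers of $L$ are at most $n^{\epsilon/90}$ when $C'$ is large. ∎

We also use two facts about real homogeneous polynomials.

**(P1)** Let $1\le q<p\le d$. Any $m$ vectors in $\mathbb R^p$ are zeros of a nonzero homogeneous polynomial of degree $k=\lceil dm^{1/q}\rceil$. Indeed, the homogeneous polynomials of this degree form a space of dimension at least $\binom{k+q}q>m$.

**(P2)** If $P$ is homogeneous of degree $k$ and $|P|\le1$ on the unit ball, then $|\nabla P|\le k$ there (Kellogg, 1928). By iteration, $|\Delta^iP|\le(dk^2)^i$ on the ball. Also $|\partial^\gamma P|\le k!$ for $|\gamma|=k$, so the absolute values of the coefficients of $P$ sum to at most $d^k$.

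### 5.2 Proof of Theorem 1

The upper bound is Proposition 1(a) for a minimizing $\Pi_H$. The lower bound rests on the following rigidity property.

**Lemma 3.** Let $M_n$ have the form (2) with fixed $m$ and directions $h_{jn}\to h_j$. Let $\Omega$ be the open set of points that have a neighborhood on which $M_n\to1$ in measure. Then each component of $\Omega$ is convex, and its closure is an intersection of half-spaces with normals among the $\pm h_j$.

*Proof.* For vectors $v_1,\dots,v_m$ and $S\subset\{1,\dots,m\}$, write $v_S=\sum_{j\in S}v_j$. We first show:
$$\text{if }v_j\perp h_j\text{ for all }j\text{ and }z+v_S\in\Omega\text{ for all }S\ne\emptyset,\text{ then }z\in\Omega.\tag{8}$$
Let $v_{jn}$ be the projection of $v_j$ on $h_{jn}^\perp$, so that $v_{jn}\to v_j$. Adding or removing $j$ changes the parity of $S$ and leaves the $j$th factor of $M_n(t+v_{S,n})$ unchanged. Therefore
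$$\prod_{|S|\text{ even}}M_n(t+v_{S,n})=\prod_{|S|\text{ odd}}M_n(t+v_{S,n}).$$
Near $z$, all terms with $S\ne\emptyset$ tend to $1$ in measure. Hence so does $M_n(t)$, which proves (8).

Next, suppose that $[x,y]\cup[y,w]\subset\Omega$, with $x,y,w$ not collinear, and that some $z_0\in[x,w]$ is outside $\Omega$. Prolong the two segments slightly within $\Omega$, beyond $x$ and $w$, to points $x'$ and $w'$. Let $T$ be the triangle $x'yw'$, and let $V$ be the two-dimensional subspace parallel to it.

The linear forms $\ell$ with $\ell(z_0)>\max\{\ell(x'),\ell(w')\}$ form a nonempty open set. Choose one that does not vanish identically on any of the nonzero subspaces $V\cap h_j^\perp$. Let $z$ maximize $\ell$ on the compact set $T\setminus\Omega$. Then $z$ lies on no side of $T$. Take small $v_j\in V\cap h_j^\perp$ with $\ell(v_j)>0$. By maximality, $z+v_S\in T\cap\Omega$ for all $S\ne\emptyset$, which contradicts (8). Thus $[x,w]\subset\Omega$. Components of an open set are polygonally connected, so the components of $\Omega$ are convex.

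Finally, let $z$ be a boundary point of a component with a unique outer normal $e$. Then $z\notin\Omega$. If $e\ne\pm h_j$ for all $j$, choose $v_j\perp h_j$ with $e^\top v_j<0$. After these vectors are scaled down, all $z+v_S$ with $S\ne\emptyset$ lie in the component, again contradicting (8). A closed convex set with interior is the intersection of its supporting half-spaces at such boundary points (Rockafellar, 1970, Theorem 18.8). ∎

It suffices to prove the barrier property for $1/(1+\kappa)<\rho\le\rho_*$. Suppose that, for infinitely many $n$, there are a sample in $\mathcal A_n$ and a filter $M_n$ in the family with $\mathrm{ISE}(M_n)\le n^{-\rho}$. Pass to a subsequence along which the matrices converge to some $H\in\mathcal H$.

By Lemma 1, $\Omega$ contains the connected set $\{a<\rho\}$. By Lemma 3, it contains the interior of $\rho^{1/\alpha}\Pi_H$. Since $\rho\kappa(H)>1-\rho$, this interior has a point with $1-\rho<b<2$. Near that point, (5) and Lemma 1 give $M_n\to0$ in measure. This is a contradiction. ∎

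### 5.3 Proof of Theorem 2

**Upper bound.** For $m$ above a constant, the convex body $A$ is contained in a polytope with at most $m$ facets at Hausdorff distance at most $Cm^{-2/(d-1)}$ (Dudley, 1974; Bronshtein and Ivanov, 1975). Its facet normals give $\kappa(H)\le\kappa_*+Cm^{-2/(d-1)}$. For smaller $m$, use the cube. Proposition 1(a) now gives (a), since the logarithmic factor is absorbed in the stated range of $m$.

**Choice of a polynomial.** For the lower bound, we construct a test function that is orthogonal to every ridge function in the directions $h_j$.

Let $e_0=d^{-1/2}(1,\dots,1)$. Fix spherical caps $\Gamma=\{e:e^\top e_0\ge c_1\}$ and $\Gamma'=\{e:e^\top e_0\ge c_2\}$ in the open positive orthant, with $0<c_1<c_2<1$. By (P1), some nonzero homogeneous $P_0$ of degree $k_0\le Cm^{1/(d-1)}$ vanishes at all $h_j$.

The part of the unit ball in the cone over $\Gamma'$ contains a fixed ball. Chebyshev's bound on the growth of polynomials, applied on lines through its center, gives $\max_{|e|=1}|P_0|\le C^{k_0}\max_{\Gamma'}|P_0|$. Choose an integer $N$ with $(c_2/c_1)^N>C$, and put $P(x)=P_0(x)(e_0^\top x)^{Nk_0}$. Then $|P|$ attains its maximum over the sphere at some $e\in\Gamma$. Normalize so that $P(e)=1$. The degree $k$ of $P$ is at most $Cm^{1/(d-1)}$.

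**The test function.** For $|y|\le1$, define
$$\nu(y)=\frac{P(\partial)(|y|^2-1)^k}{2^kk!}=\sum_{i\ge0}\frac{(|y|^2-1)^i}{4^i(i!)^2}\,\Delta^iP(y).$$
The second equality is Hobson's identity
$$P(\partial)F(|y|^2)=\sum_{i\le k/2}\frac{2^{k-2i}}{i!}F^{(k-i)}(|y|^2)\,\Delta^iP(y).$$
For polynomial $F$, it follows by expanding $P(\partial)e^{\lambda|y|^2}=e^{\lambda|y|^2}(e^{\lambda\Delta}P)(2\lambda y)$ in powers of $\lambda$.

The function $(1-|y|^2)_+^k$ has bounded weak derivatives up to order $k$. Hence the Fourier transform of $\nu$, extended by zero, has $P$ as a factor and vanishes on each line $\mathbb Rh_j$. It follows that
$$\int_{|y|\le1}\phi(h_j^\top y)\,\nu(y)\,dy=0\quad\text{for all }j\text{ and all bounded Borel }\phi.\tag{9}$$

Put $\tau=1-e^\top y$. Both $1-|y|^2$ and $|y-e|^2$ are at most $2\tau$. By (P2) and the inequality $\sum_ix^i/(i!)^2\le e^{2\sqrt x}$,
$$|\nu|\le\exp(k\sqrt{2d\tau}),\qquad|\nu-1|\le2\big(\exp(k\sqrt{2d\tau})-1\big).\tag{10}$$

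**Placing the ball.** Let $\delta=c_3m^{-2/(d-1)}$, $\eta=c_4\delta$ and $\rho=\rho_*(1-\eta)$, where the small constants $c_3,c_4$ are chosen below. Suppose that a moderate filter has $\mathrm{ISE}(M)\le n^{-\rho}$ on $\mathcal A_n$, and take $u$ from Lemma 2.

Since $\alpha>1$, there is a point $z$ with $a(z)=\rho$ and $\nabla a(z)=\gamma e$ for some $\gamma>0$. As $e$ and $\rho$ vary, $z$ stays in a compact subset of the open positive orthant. Thus $c\le\gamma\le C$, and the Hessian of $a$ is bounded near $z$.

Set $t=z+\delta e+r(y-e)$, where $r$ is a small constant, and put $\sigma=r\tau/\delta$. Then $e^\top(t-z)=\delta(1-\sigma)$ and $|t-z|^2\le2\delta^2+4r\delta\sigma$. For small $r$ and $c_3$, convexity and Taylor's theorem give
$$\gamma\delta(1-\sigma)\le a(t)-\rho\le\gamma\delta(2-\sigma/2).\tag{11}$$
Choose $c_3$ so that also $k\sqrt{16d\delta/r}\le1/5$. By (10), $1/2\le\nu\le3/2$ on $\{\sigma\le8\}$, and $|\nu|\le\exp(i)$ on $\{i<\sigma\le i+1\}$ for $i\ge8$.

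**The contradiction.** By (9), $\int u(t)\nu(y)\,dy=0$. We show that this integral is positive. Once $c_3$ and $c_4$ are fixed, the restriction on $m$ ensures that $\eta\ge C''(\log L)/L$, with $C''$ as large as we wish.

Note that $b-1+\rho=\kappa_*(a-\rho)-\eta$. Taking $\epsilon=\eta$ in (6) and (7), we obtain on $\mathcal B$
$$u\ge\tfrac L2\big(\kappa_*(a-\rho)_+-(3+\kappa_*)\eta\big)-\mathcal E',\qquad\mathcal E'\ge0,\quad\int\mathcal E'\le2n^{-\eta/10}.$$
By (11), $a-\rho\ge\gamma\delta/2$ on $\{\sigma\le1/2\}$. The caps $\{\sigma\le1/2\}$ and $\{\sigma\le8\}$ of the unit ball both have volume of order $\delta^{(d+1)/2}$. For small $c_4$, therefore,
$$\int_{\sigma\le8}u\nu\,dy\ge cL\delta^{(d+3)/2}-Cn^{-\eta/10}.$$

On $\{i<\sigma\le i+1\}$ with $i\ge8$, (11) gives $a\le\rho-\gamma\delta i/4$. For each nonempty layer, apply (6) with $\epsilon=\gamma\delta i/4$, which is at least $\eta$ for small $c_4$. This yields
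$$\int_{\sigma>8}|u\nu|\,dy\le C\sum_{i\ge8}\exp(i)\,n^{-\gamma\delta i/40}\le Cn^{-\eta/10}.$$
Finally, $L\delta^{(d+3)/2}\ge L^{-(d+1)/2}$, while $n^{-\eta/10}\le L^{-C''/10}$. The integral is thus positive for large $C''$, which proves (b). ∎

### 5.4 Proof of Theorem 3

**(a)** Put $\kappa=C_2\overline D_q/C_1$ and $\rho=1/(1+\kappa)$, and fix $\epsilon>0$. Constants in this part may depend on $\epsilon$. We write $a(x)=C_1\|x\|_\alpha^\alpha$ on $\mathbb R^q$ as well.

Consider the finitely many maps
$$\pi t=\Big(\sum_{j\in I_i}\pm t_j\Big)_{i\le q},$$
over all signs and all partitions of the coordinates into blocks $I_i$ of sizes $d_i$. They satisfy
$$a(t)/\overline D_q\le\max_\pi a(\pi t)\le a(t).\tag{12}$$
The upper bound is subadditivity of $|\cdot|^\alpha$. For the lower bound, match the signs to those of $t$, use $(\sum_{I_i}|t_j|)^\alpha\ge d_i^{\alpha-1}\sum_{I_i}|t_j|^\alpha$, and average over the partitions.

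Fix a centered cube $Q\supset A$ and a centered cube $Q'\subset\mathbb R^q$ containing every $\pi Q$. Choose an even $\psi\in C_c^\infty(\mathbb R^q)$, with $0\le\psi\le1$, and $\delta>0$ such that

- $\psi=0$ within sup-norm distance $\delta$ of $\{a\le\rho\}$;
- $\psi=1$ within sup-norm distance $\delta$ of $Q'\cap\{a\ge\rho+\epsilon\}$.

Let $\psi_n$ be the convolution of $\psi$ with the normal density of covariance $\delta^2I/(2L)$. Then $\psi_n\ge0$, and $|\psi_n-\psi|\le2q/n$ on $\{a\le\rho\}$ and on $Q'\cap\{a\ge\rho+\epsilon\}$. Moreover,
$$\psi_n(x)=\int e^{i\xi^\top x}\,\Psi(\xi)\,e^{-\delta^2|\xi|^2/(4L)}\,d\xi$$
for a fixed real $\Psi\in L^1$. Discarding the frequencies with $\|\xi\|_\infty>2L/\delta$ changes this by at most $C/n$.

Take a remaining frequency, and suppose that its first coordinate is largest in modulus. The other $q-1$ cases are identical. Write $\xi=\lambda(1,\omega_2,\dots,\omega_q)$ with $|\omega_j|\le1$. For $x\in Q'$, interpolate each function $\omega_j\mapsto e^{i\lambda x_j\omega_j}$ at the $N$ Chebyshev nodes. The error is at most $4(CL)^N/N!$, which is below $1/n$ when $N$ is a large multiple of $L$. The fundamental interpolation polynomials are bounded by $2$ on $[-1,1]$.

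Up to an error $C/n$, we have thus written $e^{i\xi^\top x}$ as a combination, with bounded coefficients, of plane waves in $N^{q-1}$ directions that do not depend on $\xi$. Integrate over $\xi$ and take real parts. This gives a sum $\widetilde\psi$ of at most $qN^{q-1}$ ridge functions, each bounded by $C$, with $|\widetilde\psi-\psi_n|\le C/n$ on $Q'$.

With $\beta=\max_Qb$, define
$$M(t)=\mathbf 1_Q(t)\exp\Big(-\beta L\sum_\pi\widetilde\psi(\pi t)\Big).$$
This filter has at most $CL^{q-1}$ factors, each bounded by $n^C$. For large $n$, it is therefore moderate and has at most $m$ factors.

We have $0\le M\le2$. By (12), $|M-1|\le CL/n$ on $\{a\le\rho\}$, and $M\le2n^{-\beta}$ on $\{a\ge\overline D_q(\rho+\epsilon)\}$. Off the latter set, $b\le\kappa(\rho+\epsilon)=1-\rho+\kappa\epsilon$. Hence (4) is at most $CL^{d/\alpha}n^{-\rho+\kappa\epsilon}$. Letting $\epsilon$ tend to zero slowly proves (a).

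**(b)** We need Malgrange's inequality with an explicit dependence on the degree.

**Lemma 4.** Let $P$ be homogeneous of degree $k$ on $\mathbb R^p$, with $P(e)=1$ for a unit vector $e$. If $v\in C^k$ is supported in $\{|x|\le R\}$, then for every $\xi\in\mathbb R^p$,
$$\|\exp(\xi^\top x)\,v\|_2\le k^{-k}\exp(kR)\,\|\exp(\xi^\top x)\,P(\partial)v\|_2.$$

*Proof.* The transform $V(\zeta)=\int\exp(-\zeta^\top x)v(x)\,dx$ is entire, and that of $P(\partial)v$ is $PV$. The polynomial $\lambda\mapsto P(\zeta+\lambda e)$ is monic of degree $k$, so the mean of its log-modulus over $|\lambda|=k$ is at least $k\log k$. Subharmonicity of $\log|V|$ and Jensen's inequality give
$$k^{2k}|V(\zeta)|^2\le\operatorname*{mean}_{|\lambda|=k}|(PV)(\zeta+\lambda e)|^2.$$
Integrate over $\zeta\in-\xi+i\mathbb R^p$ and apply Plancherel's theorem. The real part of $\lambda$ changes the weight by a factor of at most $\exp(kR)$. ∎

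Let $C_1/(C_1+C_2D_q)<\rho\le\rho_*$. Suppose that, along a subsequence, there are samples in $\mathcal A_n$ and moderate filters with $\mathrm{ISE}\le n^{-\rho}$. Take $u=u_n$ from Lemma 2. Define $r_0$ by $C_1q^{1-\alpha}r_0^\alpha=\rho$, and put
$$S_p(r)=\Big\{t\in[0,\infty)^d:\ \sum_jt_j\le r,\ \text{at most }p\text{ coordinates are nonzero}\Big\}.$$

Let $k=\lceil dm^{1/q}\rceil$, so that $k\ll L$. Let $\omega$ be the $(k+1)$-fold convolution of the uniform density on $[-1/L,1/L]^d$. Its support shrinks to the origin. Placing each derivative on a different factor gives
$$\|\partial^\gamma\omega\|_1\le L^{|\gamma|},\qquad\|\partial^\gamma\omega\|_\infty\le L^{|\gamma|+d}\qquad(|\gamma|\le k).$$
Put $u^{(q)}=u$ and $u^{(p)}=u^{(p-1)}*\omega$ for $p>q$. These are sums of ridge functions in the same directions, bounded by $L^{2d+2}$. We prove the following claim by induction on $p=q,\dots,d$.

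*For each $r<r_0$, there are an open set $U\supset S_p(r)$ and $c>0$ such that $\int_U|u^{(p)}|\le n^{-c}$ for large $n$.*

On $S_q(r)$ we have $a\le C_1q^{1-\alpha}r^\alpha<\rho$, so the case $p=q$ follows from (6).

Now let $p>q$, and fix $r<r'<r_0$. Take $U$ and $c$ from the claim for $p-1$ and $r'$. It suffices to treat the face of $S_p(r)$ in the first $p$ coordinates, since the other faces are handled identically. Write $t=(x,y)\in\mathbb R^p\times\mathbb R^{d-p}$, and consider the simplex
$$T=\Big\{x:\ x_j\ge-\epsilon\text{ for all }j,\ \sum_jx_j\le r'\Big\}.$$
Call the facets with $x_j=-\epsilon$ its sides, and the remaining facet its top. Fix $\epsilon>0$ so small that $(x,y)\in U$ whenever $x$ is on a side and $|y|\le\epsilon$.

By (P1), choose a nonzero homogeneous $P$ of degree $k$ on $\mathbb R^p$ that vanishes at the projection of every $h_j$. Normalize it so that $\max_{|x|=1}|P|=P(e)=1$ for some unit vector $e$. Then $P(\partial_x)u^{(p)}=0$.

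Let $\chi$ be the convolution of $\mathbf 1_T$ with the $p$-dimensional version of $\omega$, so that $|\partial^\gamma\chi|\le L^{|\gamma|}$ for $|\gamma|\le k$. For $|y|\le\epsilon$, put $v=\chi\,u^{(p)}(\cdot,y)$. Then $P(\partial)v$ vanishes except within distance $o(1)$ of $\partial T$. By (P2), the Leibniz rule and the induction hypothesis,
$$|P(\partial)v|\le(2dL)^k\times\begin{cases}L^dn^{-c}&\text{near the sides},\\L^{2d+2}&\text{near the top}.\end{cases}$$

Apply Lemma 4 with the weight $n^{\theta(r'-\sum_jx_j)}$, where $\theta>0$ and $\theta(r'+d\epsilon)<c$. On the support of $v$ this weight is at most $n^c$, and near the top it is $n^{o(1)}$. Consequently,
$$\big\|n^{\theta(r'-\sum_jx_j)}\,v\big\|_2\le(CL/k)^k\,n^{o(1)}=n^{o(1)},$$
where the last step uses $k\ll L$.

On the set where all $x_j>-\epsilon/2$ and $\sum_jx_j<(r+r')/2$, we have $\chi=1$ for large $n$, and the weight is at least $n^{\theta(r'-r)/2}$. The $L^2$ norm of $u^{(p)}(\cdot,y)$ on this set is therefore polynomially small, uniformly in $|y|\le\epsilon$. The Cauchy–Schwarz inequality and integration over $y$ complete the induction.

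At the point $(r_0/d)(1,\dots,1)$ we have $b=\rho C_2D_q/C_1>1-\rho$. Hence, for some $r<r_0$, the set $S_d(r)$ contains a point with $1-\rho<b<2$. By the claim, the integral of $u^{(d)}$ over a small fixed ball around this point tends to zero. By (5) and (7), the same integral is at least a positive multiple of $L$, because $u^{(d)}$ averages $u$ over shrinking neighborhoods. This contradiction proves (b).

**(c)** Let $x=d/q$. The number $J=q^{-1}\sum_id_i^\alpha\ge1$ is the value at $x$ of the linear interpolant of the concave function $x^\alpha$ between consecutive integers. Thus $0\le x^\alpha-J\le\alpha(1-\alpha)/8\le1/32$, and $J=x^\alpha$ if $x$ is an integer. Since $\overline D_q/D_q=x^\alpha/J$, the claim follows. ∎

## 6 Discussion

For deconvolution with equal supersmooth orders, the results support the choice of the Fourier kernel but not the omission of a bandwidth matrix. With a fixed number of directions, no other non-random one-dimensional kernels have a better exponent. The directions themselves can change the risk by a power of $n$.

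Some questions are not settled here. We have not determined the logarithmic factors in the rates. Theorems 2 and 3 assume that the factors are moderate, and we do not know whether this can be dropped. Theorem 3 leaves a small gap when $q$ does not divide $d$, and does not give the exact exponent when $m$ is of the order of $L^q$. Finally, the factors constructed in its part (a) may amplify frequencies by powers of $n$, so numerically stable versions would need further work.

## Appendix A. Proof of Corollary 1

By Theorem 1, $D$ is the least value of $\max_\Pi\|s\|_\alpha^\alpha$ over the permitted polytopes $\Pi\supset B_\alpha$.

**(a)** The smallest coordinate box containing $B_\alpha$ is $[-1,1]^d$, which gives $D=d$.

**(b)** The identity $D=\lambda^\alpha$ is now immediate. For $\alpha\ge1$, the order of $\lambda$ is due to Gurarii, Kadets and Matsaev (1966). We include a proof covering $0<\alpha\le2$.

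Take the columns of $H$ to be the orthonormal discrete cosine basis, whose entries have modulus at most $\sqrt{2/d}$. On $B_\alpha$ we have $\|t\|_1\le d^{(1-1/\alpha)_+}$. The circumscribed parallelepiped therefore satisfies $|s|\le\sqrt2\,d^{(1-1/\alpha)_+}$. The upper bound follows from $\|s\|_\alpha^\alpha\le d^{1-\alpha/2}|s|^\alpha$.

Conversely, let $\Pi=T[-1,1]^d\supset B_\alpha$, and let $T_i$ be the rows of $T$. For independent random signs $\varepsilon$, the bound $\mathbb E(T_i\varepsilon)^4\le3|T_i|^4$ and Hölder's inequality give
$$\max_\Pi\|s\|_\alpha^\alpha\ge\mathbb E\|T\varepsilon\|_\alpha^\alpha\ge3^{\alpha/2-1}\sum_i|T_i|^\alpha.$$
The entries of $T^{-1}$ have modulus at most one. Hence $\|T_i\|_1\ge1$, and the sum is at least $d^{1-\alpha/2}$. Each column of $T$ lies on $\partial\Pi$, so $\sum_{i,j}|T_{ij}|^\alpha\ge d$. The sum is therefore also at least $d^{\alpha/2-1}\cdot d=d^{\alpha/2}$. For $\alpha=2$, this gives $D\ge d$, which matches (a).

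**(c)** For $\alpha\le1$, the convex hull of $B_\alpha$ is $B_1$. It has $2^{d-1}$ pairs of facets, and $\max_{B_1}\|s\|_\alpha^\alpha=d^{1-\alpha}$. For $\alpha=1$, the value $D=1$ forces the minimizing polytope to equal $B_1$.

**The Gaussian case.** After a linear change of variables, $a=|s|^2$ and $b=s^\top\Sigma s$, with $\Sigma$ similar to $\Sigma_g^{-1}\Sigma_f$. An orthonormal eigenbasis of $\Sigma$ gives $\kappa(H)=\operatorname{tr}\Sigma$.

For the lower bound we use Gaussian rounding, as in Rietz (1974). We may assume that $H$ is invertible. For a standard normal vector $Z$, the point $s=H^{-\top}\operatorname{sign}(H^\top Z)$ lies in $\Pi_H$ and satisfies $\mathbb E[sZ^\top]=\sqrt{2/\pi}\,I$. Hence $\mathbb E[ss^\top]-(2/\pi)I$ is the covariance matrix of $s-\sqrt{2/\pi}\,Z$, and so is positive semidefinite. Thus $\kappa(H)\ge\mathbb E\,b(s)\ge(2/\pi)\operatorname{tr}\Sigma$. ∎
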